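# Phase Transitions of Non-negative and Combined Sparse Representations in Deterministic Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic guarantees for sparse recovery in a fixed dictionary usually assume random signs, and so do not cover non-negative coefficients. We derive thresholds for exact recovery with non-negative coefficients, at sparsity proportional to the dimension, in deterministic dictionaries of small coherence. For purely non-negative representations, every incoherent tight frame has the Donoho–Tanner phase transition. For combined representations, in which only some coefficients are constrained, we give a recovery condition involving a single spectral norm. This answers a question of Ramamurthy, Thiagarajan and Spanias, and the condition is sharp for saturation noise and the DCT basis. We then show that the Gaussian phase transition is not universal in the combined model. We determine the best and the worst threshold over all incoherent tight frames, and prove that they coincide if and only if the sign probabilities satisfy one explicit equation. Otherwise the Gaussian threshold lies strictly between them. Two partial Hadamard matrices that differ in one row attain the two extremes.

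## 1. Introduction

We study the non-negative model
$$y=X\alpha,\qquad \alpha\ge0, \tag{1}$$
and the combined model of Ramamurthy, Thiagarajan and Spanias [1],
$$y=X\alpha+D\beta,\qquad \alpha\ge0. \tag{2}$$
The real dictionaries $X\in\mathbb R^{M\times K_x}$ and $D\in\mathbb R^{M\times K_d}$ have unit columns. Put $G=[X\ D]$, $N=K_x+K_d$ and $\delta=(\alpha,\beta)$. Combined basis pursuit (COMB-BP) is the program
$$\min\ \|\alpha'\|_1+\|\beta'\|_1\quad\text{subject to}\quad X\alpha'+D\beta'=y,\ \ \alpha'\ge0. \tag{3}$$
It is called NN-BP when $D$ is absent, and BP when no sign is constrained. It *succeeds* if $\delta$ is its only minimizer, and *fails* otherwise.

The dictionary is deterministic and the signal is random. Entries of $\alpha$ and $\beta$ are non-zero independently, with fixed probabilities $p_x,p_d\in(0,1)$. The non-zero entries of $\beta$ have independent uniform signs, and all magnitudes are arbitrary. Section 3.3.3 also allows biased signs.

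### 1.1. Applications

Two applications in [1] motivate our exact results. The first is the recovery of a DCT-sparse image from sparse errors of known sign, where $X=\pm\mathrm{Id}$ and $D$ is the DCT basis. The second is compressed sensing when the signs of some coefficients are known in advance. They are treated in Theorems 3.5 and 3.6.

### 1.2. Prior Work

The worst-case thresholds of [1, 2] are of the order of the inverse coherence, and hence $O(\sqrt M)$ for a redundant dictionary. For COMB-BP they show no gain from the sign constraints. The concluding section of [1] asks for probabilistic thresholds that account for the gain seen in experiments.

For model (1), [1, Theorem 2.1] states that low coherence and a positive vector in the row span make sparse non-negative solutions unique. This does not hold as stated. The dictionary $[\mathrm{Id}\ \ \mathbf 1/\sqrt M]$ has both properties, but its last column has two non-negative representations. Theorem 2.1 below gives a valid probabilistic replacement.

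Sharp thresholds are known for Gaussian dictionaries [3, 4, 5] and for randomly rotated pairs of bases [6]. For deterministic dictionaries, the methods of [7, 8, 9] reach sparsity of order $N/(\|G\|^2\log N)$, using random signs. Randomly subsampled flat unitary matrices allow linear sparsity with an unspecified constant [10].

Monajemi, Jafarpour, Gavish and Donoho [11] observed that many deterministic frames have the Gaussian phase transition, for both signed and non-negative coefficients. Universality has since been proved for strongly convex regression with randomly signed columns [12], and for first-order methods on modified Hadamard and cosine matrices [13]. The preprint [14] obtains the Gaussian transition for BP under a condition satisfied by tight frames of coherence $O(N^{-1/2})$. The sign-symmetric case of Theorem 3.6 overlaps with that work, and we do not claim it as new.

### 1.3. Contributions

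Theorem 2.1 proves the non-negative case of the observation in [11] for all real incoherent tight frames. Theorem 3.4 gives the probabilistic threshold requested in [1], without assuming tightness. Theorem 3.5 shows that it is exact in the saturation problem.

Theorem 3.6 determines how far universality extends. Apart from one balanced family of sign distributions, coherence and tightness do not determine the phase transition. The extreme cases are the frames whose row span contains $\mathbf 1$ and those whose kernel contains $\mathbf 1$. It was known that a row of ones changes the threshold for uniqueness under non-negativity alone in the Gaussian case [4].

The proofs construct dual certificates in the sense of Fuchs [15]. We use the divergence-free iteration of orthogonal message passing [16] and Chatterjee's second-order Poincaré method [17], together with three further steps:

- The iteration projects out directions in which asymmetry accumulates. This extends the removal of the constant direction in [13].
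- The iterates are averaged, so they need not converge.
- A coordinate-by-coordinate comparison, in the spirit of shifting proofs of the Sauer–Shelah lemma, makes an approximate certificate exact.

### 1.4. Notation

All statements concern sequences with $N\to\infty$, and "w.h.p." means with probability tending to one. Put $L=\log N$ and
$$\mu=\exp(-L^{c_0})$$
for any fixed $c_0\in(0,1)$. A dictionary is *incoherent* if distinct columns have inner products at most $\mu$ in absolute value. Coherence $O(N^{-c})$ suffices, for any $c>0$. It is a *tight frame* if $GG^T=(N/M)\mathrm{Id}$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the root mean square of a random variable. The variable $z$ is standard Gaussian. Positive constants $c,C,\eta$ do not depend on $N$.

## 2. Non-negative Sparse Representations

The Donoho–Tanner curve for non-negative signals is
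$$\psi(p)=\min_{\tau\ge0}\big[p(1+\tau^2)+(1-p)\,\mathbb E(z-\tau)_+^2\big].$$
The following theorem is proved in Section 2.1.

**Theorem 2.1.** *Let $X$ be incoherent and $p=p_x$.*

*(a) Let $w\ge\mathbf 1$, $W=\operatorname{diag}(w)$ and $\psi(p)\|XW\|^2\le1-\eta$. Then w.h.p. $\alpha$ is the only minimizer of $w^T\alpha'$ among the solutions of (1). If $w$ lies in the row span of $X$, then $\alpha$ is the only solution of (1).*

*(b) If $X$ is tight and $M/N\to\rho\in(0,\psi(p))$, then w.h.p. (1) has a second solution with the same $\ell_1$ norm.*

Taking $w=\mathbf 1$ shows that NN-BP has its phase transition at $\rho=\psi(p)$ in every incoherent tight frame. We state the supporting lemmas in a form that also serves Section 3.

**Definition 1.** A *law* is the distribution of a random closed interval $I=[\ell,r]$, possibly unbounded, that takes finitely many values and is a single point with probability in $(0,1)$. Take $z$ independent of $I$. Let $\mathcal C(I)$ be the set of square-integrable functions $u(z,I)$ with $u\in I$ almost surely. Put
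$$\mathcal U(I)=\{u\in\mathcal C(I):\mathbb Eu=0\},\qquad h_I(v)=\sup_{x\in I}xv .$$

The coordinates form one or two blocks, indexed by $b$. The intervals $I_j$ are independent, with a fixed law $I_b$ in block $b$. In a formula involving $j$, the letter $b$ denotes its block.

Let $S$ be the set of $j$ for which $I_j$ is a point. A subspace $\mathcal E\subset\mathbb R^N$ *certifies* the intervals if it projects onto $\mathbb R^S$ and contains a vector $u$ with $u_j\in\operatorname{relint}I_j$ for every $j$.

For program (3), the relevant intervals are
$$I_j=\begin{cases}\{\operatorname{sign}\delta_j\},&\delta_j\ne0,\\ (-\infty,1],&\delta_j=0\text{ and }j\text{ is constrained},\\ [-1,1],&\delta_j=0\text{ and }j\text{ is unconstrained}.\end{cases}\tag{4}$$
If the row span of $G$ certifies them, (3) succeeds. Indeed, every feasible $\delta'$ satisfies $\|\delta'\|_1\ge u^T\delta'=u^T\delta=\|\delta\|_1$. Equality forces $\delta'$ to be supported on $S$, where the columns are independent. Conversely, (3) fails if some non-zero $v\in\ker G$ has $\sum_jh_{I_j}(v_j)\le0$, since a small step along $v$ is feasible and does not increase the objective.

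**Definition 2.** Fix positive numbers $a_b$ and $\lambda$. The subspace $\mathcal E$ *carries* $((a_b),\lambda)$ if there are $N\times N$ matrices $A,\Sigma$, of bounded norm and with off-diagonal entries $O(\mu)$, such that
$$\operatorname{range}A\subset\mathcal E,\qquad A_{jj}=a_b,\qquad AA^T\preceq\Sigma,\qquad \Sigma_{jj}\le\lambda .$$
A random variable $u$ *fits* $(a,\lambda)$ if $\sigma=\mathbb E[zu]$ satisfies
$$\sigma>0,\qquad \operatorname{Var}u-\sigma^2<a^2,\qquad \sigma^2+a^2>\lambda. \tag{5}$$

Fitting is preserved by small perturbations in mean square. We need two examples of carrying subspaces.

**(E1)** The row span of an incoherent $G$ carries $((a_x,a_d),\lambda)$ whenever $\|a_x^2XX^T+a_d^2DD^T\|\le\lambda$. Take $A=G^TG\operatorname{diag}(a)$ and $\Sigma=\lambda G^TG$.

**(E2)** If $G$ is also tight and $M/N\to\rho\in(0,1)$, its kernel carries $(a,\lambda)$ whenever $\lambda>a^2/(1-\rho)$. Take $A=aP/(1-M/N)$ and $\Sigma=AA^T$, where $P=\mathrm{Id}-(M/N)G^TG$ projects onto the kernel. Any $v$ with $\mathbb E[zv]=\operatorname{Var}v=\psi>\rho$ fits such a pair: choose $a^2$ just above $\psi(1-\psi)$.

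The first lemma is the main construction.

**Lemma 2.2.** *Let $\mathcal E$ carry $((a_b),\lambda)$. Let $F_b(z,\omega)$, $\omega\in\mathbb R^2$, be smooth, with $|F_b|\le CL^2$, $|\partial_zF_b|\le C$, and all derivatives of orders one to three bounded by $CL$. For standard Gaussian $(z,\omega)$, suppose that $F_b$ has mean zero and fits $(a_b,\lambda)$, with margins in (5) independent of $N$.*

*Fix $\theta>0$, and let $\omega_1,\dots,\omega_N$ be independent copies of $\omega$. There are $u\in\mathcal E$ and probability measures $\nu_j$ on $\mathbb R$, depending on $(\omega_j)$, such that:*

*(i) w.h.p., $\big|u_j-\int F_b(z,\omega_j)\,d\nu_j(z)\big|\le\theta$ for all $j$;*

*(ii) $u$ is a centered $L^C$-Lipschitz function of $(\omega_j)$;*

*(iii) for fixed bounded $C^2$ functions $H_b$ with bounded first and second derivatives,*
$$\frac1N\sum_j\Big(\int H_b(z,\omega_j)\,d\nu_j(z)-\mathbb EH_b\Big)\to0\quad\text{in probability}.$$

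*Proof.* See Appendix A.

**Lemma 2.3.** *Suppose that $\mathcal E$ carries $((a_b),\lambda)$, and that each $\mathcal U(I_b)$ has an element that fits $(a_b,\lambda)$. Then w.h.p. $\mathcal E$ certifies the intervals.*

*Proof.* See Appendix B.

**Lemma 2.4.** *Let the intervals have the forms in (4), and let $\mathcal E$ carry $((a_b),\lambda)$. Suppose that $v_b(z,I_b)$ fits $(a_b,\lambda)$, has mean $m_b$, and satisfies $\mathbb Eh_{I_b}(v_b)<\infty$. For each $\theta>0$ there is a random $v\in\mathcal E$ such that w.h.p.*
$$\sum_jh_{I_j}(v_j+m_b)\le\sum_j\mathbb Eh_{I_b}(v_b)+\theta N,$$
*and $v_j+m_b\ge c$ whenever $I_j=(-\infty,1]$. The vector $v$ is a centered $L^C$-Lipschitz function of standard Gaussian variables.*

*Proof.* See Appendix C.

### 2.1. Proof of Theorem 2.1

Here $I=\{1\}$ with probability $p$, and $I=(-\infty,1]$ otherwise. The minimizer $\tau>0$ in the definition of $\psi=\psi(p)$ satisfies $p\tau=(1-p)\mathbb E(z-\tau)_+$. Let $\tau u$ be the point of $\tau I$ nearest to $z$, and put $v_*=z-\tau u$.

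The equation for $\tau$ says that $\mathbb Ev_*=\mathbb Eu=0$. Since $u=1$ wherever $v_*\ne0$, we also have $\mathbb E[uv_*]=0$. Therefore
$$\mathbb E[zv_*]=\|v_*\|^2=\psi,\qquad \mathbb E[zu]=\sqrt{1-\psi}\,\|u\|>0. \tag{6}$$

(a) Put $\lambda=\|u\|^2$ and $a^2=(1+\eta)\psi\lambda$. Then $u$ fits $(a,\lambda)$. The row span of $XW^{-1}$ carries this pair, through
$$A=aW^{-1}X^TXW,\qquad \Sigma=a^2\|XW\|^2\,W^{-1}X^TXW^{-1};$$
note that $1\le w_j\le\|XW\|\le C$. By Lemma 2.3, NN-BP with dictionary $XW^{-1}$ recovers $W\alpha$. If $w$ lies in the row span, all solutions of (1) have the same value of $w^T\alpha'$, so there is only one.

(b) By (6), (E2) and Lemma 2.4, there is $v\in\ker X$ with $v_j\ge c$ for all $j\notin S$, w.h.p. It remains to make its entries sum to zero.

For $|K|\le L$, let $P_K$ project onto $\{x\in\ker X:x_K=0\}$. Thus
$$P_K=P-P_{\cdot,K}(P_{K,K})^{-1}P_{K,\cdot}.$$
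Its off-diagonal entries are $O(\mu)$, and $(P_Kv)_j=v_j+O(L\mu\|v\|_\infty)$ for $j\notin K$.

Start from $K_0=\emptyset$. Let $y_i$ be $P_{K_i}\mathbf 1$ normalized to unit length, or zero if that vector vanishes. Stop if $\|y_i\|_\infty\le\sqrt\mu$. Otherwise form $K_{i+1}$ by adding an index $k_i$ with $|y_i(k_i)|>\sqrt\mu$. Perform at most $\lfloor L\rfloor$ steps.

These choices are deterministic. By Gaussian concentration, $\|v\|_\infty$ and all $|y_i^Tv|$ are w.h.p. at most $L^C$. If the stopping condition is met at step $i$, set
$$v'=P_{K_i}v-(y_i^Tv)\,y_i .$$
If it is never met, then w.h.p. one of the distinct indices $k_i$ lies in $S$. For that index set
$$v'=P_{K_i}v-\frac{y_i^Tv}{y_i(k_i)}\,P_{K_i}e_{k_i}.$$
In both cases $v'\in\ker X$, $\mathbf 1^Tv'=0$, and $v'$ vanishes on $K_i$. At every other index outside $S$, it differs from $v$ by $O(L^C\sqrt\mu)=o(1)$. So $v'$ is non-zero, and is non-negative outside $S$. A small step along $v'$ gives the second solution. ∎

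## 3. Combined Sparse Representations

For a law $I$ and $s>0$, define
$$\varphi(I;s)=1-s^{-2}\max\big\{(\mathbb E[zu])^2:\ u\in\mathcal U(I),\ \|u\|\le s\big\},$$
with $\varphi=1$ if the set is empty. This scalar quantity does not depend on the dictionary. The maximum exists by weak compactness. Reflecting $z$ if necessary, a maximizer has $\mathbb E[zu]\ge0$. Also $\varphi>0$, because $\mathcal U(I)$ contains no non-zero multiple of $z$.

**Lemma 3.1.** *Let $G$ be incoherent, and let its blocks have any laws $I_x,I_d$. If, for some fixed $s>0$,*
$$\big\|\varphi(I_x;s)XX^T+\varphi(I_d;s)DD^T\big\|\le1-\eta, \tag{7}$$
*then w.h.p. the row span of $G$ certifies the intervals.*

*Proof.* Write $\varphi_b=\varphi(I_b;s)$. The columns have unit norm, so $\varphi_b<1$ for each non-empty block. The maximizer for block $b$ fits $a_b^2=(1+\eta)\varphi_bs^2$ and $\lambda=s^2$. Apply (E1) and Lemma 2.3. ∎

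We apply this to the three cases of support knowledge distinguished in [1]. Throughout, $G$ is incoherent.

### 3.1. Both Supports Known

**Theorem 3.2.** *If $\|p_xXX^T+p_dDD^T\|\le1-\eta$, the columns on the support of $\delta$ are w.h.p. linearly independent.*

*Proof.* Take $I_j=\{0\}$ on the support and $I_j=\mathbb R$ elsewhere. Multiples of $z1_{\{I=\mathbb R\}}$ show that $\varphi(I_b;s)\le p_b$ for every $s$. Apply Lemma 3.1. ∎

For two tight frames the condition is $p_xK_x+p_dK_d\le(1-\eta)M$, which is sharp by counting dimensions. Independence at proportional sparsity for spikes and sines goes back to [18].

### 3.2. Only the Support of $\beta$ Known

Restrict $\beta'$ to the known support, and remove $\|\beta'\|_1$ from the objective in (3).

**Theorem 3.3.** *If $\|\psi(p_x)XX^T+p_dDD^T\|\le1-\eta$, this program succeeds w.h.p.*

*Proof.* Use the intervals (4) for $X$ and those of Theorem 3.2 for $D$. Condition (7) holds with $s=\|u\|$ from (6). The certificate proves uniqueness by the argument following (4). ∎

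### 3.3. Both Supports Unknown

#### 3.3.1. A Threshold for Arbitrary Pairs of Dictionaries

From now on $I_x,I_d$ are the laws given by (4). Thus $I_x$ is $\{1\}$ with probability $p_x$, and $(-\infty,1]$ otherwise. The interval $I_d$ is each of $\{1\},\{-1\}$ with probability $p_d/2$, and $[-1,1]$ otherwise. Lemma 3.1 gives the following directly.

**Theorem 3.4.** *If (7) holds for these laws and some fixed $s>0$, then COMB-BP succeeds w.h.p.*

The converse results use a duality fact. If $\mathbb E\ell<0<\mathbb Er$, then for every square-integrable $v$ there is $m\in\mathbb R$ with
$$\mathbb Eh_I(v+m)\le\sup_{u\in\mathcal U(I)}\mathbb E[uv]. \tag{8}$$
To see this, assume the right side is finite. The concave function $t\mapsto\sup\{\mathbb E[uv]:u\in\mathcal C(I),\ \mathbb Eu=t\}$ has $0$ in the interior of its domain. Take $-m$ to be a supergradient there, and use $\sup_{u\in\mathcal C(I)}\mathbb E[u(v+m)]=\mathbb Eh_I(v+m)$.

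#### 3.3.2. The Exact Threshold for Saturation Noise

**Theorem 3.5.** *Let $X,D$ be orthonormal bases, and put*
$$\Phi=\inf_{s>0}\big[\varphi(I_x;s)+\varphi(I_d;s)\big].$$
*If $\Phi<1$, COMB-BP succeeds w.h.p. If $\Phi>1$ and $\|D^TX\mathbf 1\|_1=o(M)$, it fails w.h.p.*

For $X=\pm\mathrm{Id}$ and the DCT basis, $\|D^TX\mathbf 1\|_1=\sqrt M$. So the phase transition is the curve $\Phi=1$.

*Proof.* Success follows from Theorem 3.4. For failure, choose $\vartheta\in(0,1)$ with $2-\vartheta^2<\Phi$, and write $u^\perp=u-\mathbb E[zu]\,z$. We claim that no $u_x\in\mathcal U(I_x)$ and $u_d\in\mathcal U(I_d)$ satisfy both
$$\mathbb E[zu_x]\ge\vartheta\|u_d^\perp\|,\qquad \mathbb E[zu_d]\ge\vartheta\|u_x^\perp\|. \tag{9}$$
Otherwise put $s^2=\|u_x^\perp\|^2+\|u_d^\perp\|^2$. Mixing each $u_b$ with its reflection in $z$ lowers $\mathbb E[zu_b]$ to the original right side in (9), without increasing $\|u_b^\perp\|$. Both norms are then at most $s$. This gives $\Phi\le2-\vartheta^2$, a contradiction.

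The inequalities (9) are convex constraints. Separation in the plane gives $c_x,c_d\ge0$, not both zero, such that
$$\sup_{u\in\mathcal U(I_x)}\big(c_x\mathbb E[zu]-\vartheta c_d\|u^\perp\|\big)+\sup_{u\in\mathcal U(I_d)}\big(c_d\mathbb E[zu]-\vartheta c_x\|u^\perp\|\big)\le0. \tag{10}$$
The event that $I_b$ is a point shows that $\|u^\perp\|^2\ge p_b(1+(\mathbb E[zu])^2)$. Hence, after increasing $\vartheta$ slightly within $(0,1)$, we can make both $c_x,c_d$ positive and (10) strict.

Write $-\|u^\perp\|=\min_\zeta\mathbb E[u\zeta]$, over the weakly compact unit ball of $\{1,z\}^\perp$. The minimax theorem and (8) give
$$v_x=c_xz+\vartheta c_d\zeta_x+m_x,\qquad v_d=c_dz+\vartheta c_x\zeta_d+m_d,$$
with $\zeta_x,\zeta_d$ in these balls and $\mathbb Eh_{I_x}(v_x)+\mathbb Eh_{I_d}(v_d)<0$. We may take $m_d=0$. Indeed, replacing $v_d(z,I)$ by $\frac12[v_d(z,I)-v_d(-z,-I)]$ does not increase $\mathbb Eh_{I_d}$.

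Choose $\vartheta'\in(\vartheta,1)$, and put $a_x=\vartheta'c_d$, $a_d=\vartheta'c_x$ and $\lambda=a_x^2+a_d^2$. Then $v_x,v_d$ fit. The kernel of $G$ is the row span of $[X\ \ {-D}]$, so it carries these numbers by (E1).

Take $v$ from Lemma 2.4, with $\theta$ small, and add the kernel vector $m_x(\mathbf 1,-D^TX\mathbf 1)$. The resulting vector has $\sum_jh_{I_j}\le-cM+o(M)<0$. ∎

#### 3.3.3. The Extreme Thresholds of Tight Frames

Now fix $G$, and let the constrained positions be random. Each coefficient is independently positive, negative, a constrained zero or an unconstrained zero. Call the four probabilities $\pi_+,\pi_-,\pi_n,\pi_g$, assume $0<\pi_\pm<1/2$, and let $I$ be the law given by (4).

Assigning each column to $X$ with probability $\kappa$ in model (2) gives
$$\pi_-=\tfrac12(1-\kappa)p_d,\quad \pi_+=\kappa p_x+\pi_-,\quad \pi_n=\kappa(1-p_x),\quad \pi_g=(1-\kappa)(1-p_d).$$
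A conclusion that holds w.h.p. in this model also holds for all fixed splits outside a set of vanishing probability. The case $\pi_n=0$ is BP with possibly biased signs.

Let $\psi_0\le\psi_1\le\psi_\infty$ be the squared distances, in mean square, from $z$ to the convex cones
$$\mathcal K_0=\mathbb R_+\mathcal C(I)+\mathbb R,\qquad \mathcal K_1=\mathbb R_+\mathcal C(I),\qquad \mathcal K_\infty=\mathbb R_+\mathcal U(I).$$
The middle one is the normalized statistical dimension, which is the threshold for Gaussian dictionaries [5]. To evaluate all three, put
$$\Psi(s,t)=\pi_+(1+s^2)+\pi_-(1+t^2)+(\pi_n+\pi_g)\mathbb E(z-s)_+^2+\pi_g\mathbb E(z-t)_+^2.$$
Pointwise minimization, with a Lagrange multiplier for the mean in the last case, gives
$$\psi_0=\min_{s+t\ge0}\Psi(s,t),\qquad \psi_1=\min_{\tau\ge0}\Psi(\tau,\tau),\qquad \psi_\infty=\inf_{\tau>0}\max_m\big[\Psi(\tau-m,\tau+m)-m^2\big].$$

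**Theorem 3.6.** *Let $G$ be an incoherent tight frame with $M/N\to\rho\in(0,1)$.*

*(a) COMB-BP w.h.p. succeeds if $\rho>\psi_\infty$, and w.h.p. fails if $\rho<\psi_0$.*

*(b) If $\mathbf 1$ lies in the row span of $G$, it w.h.p. succeeds for every $\rho>\psi_0$. If $G\mathbf 1=0$, it w.h.p. fails for every $\rho<\psi_\infty$.*

*(c) We have $\psi_0=\psi_1=\psi_\infty$ if*
$$\pi_+\pi_g=\pi_-(\pi_g+\pi_n). \tag{11}$$
*Otherwise $\psi_0<\psi_1<\psi_\infty$.*

*Proof.* Suppose $\rho>\psi_\infty$. There are $u\in\mathcal U(I)$ and $\tau>0$ with
$$\varphi(I;\|u\|)\le\|z-\tau u\|^2<\rho.$$
Since $\|G\|^2\to1/\rho$, Lemma 3.1 with one block proves success.

If $\rho>\psi_0$, there are $u\in\mathcal C(I)$ and $\tau>0$ with $\|z-\tau(u-\mathbb Eu)\|^2<\rho$. The same argument certifies the intervals $I_j-\mathbb Eu$. When $\mathbf 1$ lies in the row span, adding $(\mathbb Eu)\mathbf 1$ certifies the original intervals.

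For the failure statements, let $k\in\{0,\infty\}$ and $\rho<\psi_k$. Let $v_*$ be $z$ minus its projection onto $\overline{\mathcal K_k}$. Then
$$\mathbb Ev_*=0,\qquad \mathbb E[zv_*]=\|v_*\|^2=\psi_k,\qquad \mathbb E[uv_*]\le0\quad(u\in\mathcal K_k).$$
Hence $\mathbb Eh_I(v_*+m)\le0$, with $m=0$ if $k=0$, and with $m$ given by (8) if $k=\infty$. Add a small positive multiple of
$$\pi_-^{-1}1_{\{I=\{-1\}\}}-\pi_+^{-1}1_{\{I=\{1\}\}}.$$
This keeps the mean, makes the inequality strict, and preserves the fit in (E2). Lemma 2.4 gives $v\in\ker G$ with $\sum_jh_{I_j}(v_j+m)<0$. The vector $v+m\mathbf 1$ lies in the kernel if $m=0$ or $G\mathbf 1=0$. This completes (a) and (b).

For (c), the projection $u_*$ of $z$ onto $\overline{\mathcal K_1}$ is the point of $\tau I$ nearest to $z$, where $\tau>0$ solves
$$(\pi_++\pi_-)\tau=(\pi_n+2\pi_g)\,\mathbb E(z-\tau)_+.$$
Its mean is $(\pi_+-\pi_-)\tau-\pi_n\mathbb E(z-\tau)_+$. By the last equation, this vanishes exactly when (11) holds.

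If it vanishes, then $u_*\in\mathcal K_\infty$ and $z-u_*$ is orthogonal to the constants. So $u_*$ is the projection onto all three cones. If it does not vanish, then $\psi_0\le\psi_1-(\mathbb Eu_*)^2$. Moreover $u_*\notin\overline{\mathcal K_\infty}$, so uniqueness of the projection gives $\psi_\infty>\psi_1$. ∎

Both cases of (b) occur for every $\rho$. Choose $M$ non-constant rows of an $N\times N$ Walsh–Hadamard matrix at random, and normalize the columns. Hoeffding's inequality shows that some choice has coherence $O(\sqrt{L/N})$. This frame has $G\mathbf 1=0$, so its threshold is $\psi_\infty$. Exchanging one row for the constant row changes the coherence by at most $2/M$ and moves the threshold to $\psi_0$.

For $0<\kappa<1$, equation (11) becomes $2p_x(1-p_d)=p_d(1-p_x)$. In particular, universality fails when $p_x=p_d$. The gap can be substantial: for $\kappa=0.5$, $p_x=0.6$ and $p_d=0.04$, the formulas give approximately
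$$\psi_0=0.57,\qquad\psi_1=0.64,\qquad\psi_\infty=0.68.$$

The theorem also measures the value of the sign constraints. Dropping them replaces $(\pi_n,\pi_g)$ by $(0,\pi_n+\pi_g)$. If $\pi_n>0$, this strictly increases $\Psi$, and hence $\psi_0$. For frames with $\mathbf 1$ in the row span, the constraints therefore save a number of measurements proportional to $N$.

## 4. Conclusions

Small coherence and a spectral norm bound suffice for exact recovery of non-negative and combined representations at linear sparsity. Among tight frames, the Gaussian threshold is universal for NN-BP. In the model of Section 3.3.3 it is universal exactly when (11) holds.

The results are asymptotic, concern fixed support densities, and require smaller coherence than the $O(1/\log N)$ of [8]. Locating the threshold of a general tight frame within $[\psi_0,\psi_\infty]$ remains open.

## Appendix A. Proof of Lemma 2.2

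Put $T=\lceil(\log L)^{2/3}\rceil$. We write $\Lambda$ for any bound of the form $L^C$, and $x\lesssim y$ for $x\le e^{C(\log L)^2}y$. These constants do not depend on $N$ or on the time $t\le T$. In particular, $\Lambda^T\lesssim1$.

Let $\varepsilon_t=\mu^{5^{-t}}$. Since $5^T=L^{o(1)}$, we have $\log(1/\varepsilon_t)\ge L^{c_0/2}$ for large $N$. Thus $x\lesssim\varepsilon_t^{1/4}$ implies $x\le\varepsilon_{t+1}$, uniformly in $t\le T$.

For scalar random variables write $\|Y\|_{(q)}=(\mathbb E|Y|^q)^{1/q}$. We use the Gaussian Poincaré inequality, its moment form due to Maurey and Pisier [19], and a bound for maxima:
$$\|Y-\mathbb EY\|_{(q)}\le C\sqrt q\,\big\||\nabla Y|\big\|_{(q)}\quad(q\ge2),\qquad \Big\|\max_{k\le N}|Y_k|\Big\|_{(L)}\le e\max_k\|Y_k\|_{(L)}. \tag{A.1}$$

**Step 1: the iteration.** Write $a_j,F_j$ for the data of the block containing $j$. Put $\sigma_j=\mathbb E[zF_j]$ and $f_j=(F_j-\sigma_jz)/a_j$. For some $\eta>0$,
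$$\mathbb Ef_j=0,\qquad \mathbb E\,\partial_zf_j=\mathbb E[zf_j]=0,\qquad \mathbb Ef_j^2\le1-\eta.$$
Increase the diagonal of $\Sigma$ until $\Sigma_{jj}=\sigma_j^2+a_j^2$. With $\mathsf a=\operatorname{diag}(a_j)$ and $\mathsf s=\operatorname{diag}(\sigma_j)$, define
$$Q=\mathsf s^{-1}(A-\mathsf a),\qquad R=\mathsf s^{-1}(\Sigma-A\mathsf a-\mathsf aA^T+\mathsf a^2)\mathsf s^{-1}.$$
Both matrices have bounded norm, and $R\succeq QQ^T$. All entries of $Q$ and $R-\mathrm{Id}$ are $O(\mu)$.

Let $\gamma^0,\dots,\gamma^T$ be fresh independent standard Gaussian vectors. Define
$$z^0=R^{1/2}\gamma^0,\qquad \xi_j^t=f_j(z_j^t,\omega_j),\qquad z^{t+1}=QB_t(\xi^t-\mathbb E\xi^t)+R_t^{1/2}\gamma^{t+1}.$$
Here $B_t$ is a deterministic orthogonal projection, chosen in Step 4, with $B_t\operatorname{Cov}(\xi^t)B_t\preceq\mathrm{Id}$. We take
$$R_t=R-QB_t\operatorname{Cov}(\xi^t)B_tQ^T\succeq0.$$
Each $z^t$ is then centered with covariance exactly $R$.

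Regard everything as a function of the standard Gaussian vector $g=(\omega,\gamma)$. Since $|\partial_zf_j|\le C$, the maps $z^t,\xi^t$ have Lipschitz constants at most $C^{t+1}L\le\Lambda$.

**Step 2: derivative bounds.** Put $D_t=\operatorname{diag}(\partial_zf_j(z_j^t,\omega_j))$. Define
$$U_{t,t}=\mathrm{Id},\qquad U_{t,s}=D_tQB_{t-1}U_{t-1,s}\quad(s<t).$$
These matrices have norm at most $\Lambda$. For a deterministic vector $x$ with $|x|\le C$, put
$$\Delta_t(x)=\max_{s\le t}\big\|\,\|U_{t,s}^Tx\|_\infty\big\|_{(L)}.$$
If $J_{s,k}$ is the Jacobian of $(z_k^s,\omega_k)$, the chain rule gives, for $Y=x^T\xi^t$,
$$\partial_{\omega_k}Y=\sum_{s\le t}(U_{t,s}^Tx)_k\,\partial_\omega f_k,\qquad \nabla^2Y=\sum_{s\le t}\sum_k(U_{t,s}^Tx)_k\,J_{s,k}^T(\nabla^2f_k)J_{s,k}.$$
The derivatives of $f_k$ are evaluated at $(z_k^s,\omega_k)$. Since $\sum_kJ_{s,k}^TJ_{s,k}\preceq\Lambda\,\mathrm{Id}$, we obtain
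$$|\operatorname{Cov}(Y,\omega_k)|\lesssim\Delta_t(x),\qquad \big(\mathbb E\|\nabla^2Y\|^2\big)^{1/2}\lesssim\Delta_t(x). \tag{A.2}$$

For a unit vector $y$, a directional derivative of $x^TU_{t,s}y$ equals
$$\sum_{s<r\le t}x^TU_{t,r}(\partial D_r)QB_{r-1}U_{r-1,s}\,y.$$
In a unit direction, the diagonal of $\partial D_r$ has Euclidean norm at most $\Lambda$. Hence
$$|\nabla(x^TU_{t,s}y)|\le\Lambda\sum_{s<r\le t}\|U_{t,r}^Tx\|_\infty. \tag{A.3}$$
Take $y=e_k$, apply (A.1), and induct downwards on $s$. The total loss is $\Lambda^T$, so
$$\Delta_t(x)\lesssim\|x\|_\infty+\max_{s<t}\big|(\mathbb EU_{t,s})^Tx\big|. \tag{A.4}$$

**Step 3: Gaussian approximation.** Let $Y=(Y_1,\dots,Y_m)$, $m\le6$, be centered, with $|\nabla Y_i|\lesssim1$ and $(\mathbb E\|\nabla^2Y_i\|^2)^{1/2}\lesssim\varepsilon$. Following [17], define
$$\Gamma_{ik}(g)=\int_0^1\big\langle\mathbb E_{g'}\nabla Y_i(rg+\sqrt{1-r^2}\,g'),\ \nabla Y_k(g)\big\rangle\,dr,$$
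where $g'$ is an independent copy of $g$. The Gaussian covariance identity and Poincaré's inequality give
$$\mathbb E[Y_iH(Y)]=\sum_k\mathbb E[\Gamma_{ik}\,\partial_kH(Y)],\qquad \|\Gamma_{ik}-\operatorname{Cov}(Y_i,Y_k)\|\lesssim\varepsilon. \tag{A.5}$$

Suppose also that the entries of $\operatorname{Cov}(Y)-\mathrm{Id}$ are $\lesssim\varepsilon$ in absolute value. Let $Y'$ be an independent standard Gaussian vector, and put $Y^{(r)}=\sqrt r\,Y+\sqrt{1-r}\,Y'$. By (A.5),
$$\frac d{dr}\mathbb EH(Y^{(r)})=\frac12\sum_{i,k}\mathbb E\big[(\Gamma-\mathrm{Id})_{ik}\,\partial_{ik}H(Y^{(r)})\big].$$
Cauchy–Schwarz now gives
$$|\mathbb EH(Y)-\mathbb EH(Y')|\lesssim\varepsilon\qquad\text{whenever }\|\nabla^2H(y)\|\lesssim1+|y|. \tag{A.6}$$

**Step 4: choosing the projections.** We construct $B_t$ inductively so that, for every $j$,
$$|(\mathrm{Id}-B_t)e_j|\le\varepsilon_{t+1},\qquad \Delta_t(B_tQ^Te_j)\le\varepsilon_{t+1}. \tag{A.7}$$
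Assume this at all times before $t$, and write $\varepsilon=\varepsilon_t$.

By (A.2), estimate (A.6) applies to $(z_j^t,\omega_j,z_k^t,\omega_k)$ for $j\ne k$. At $t=0$ this is immediate. Put $V=\operatorname{Cov}(\xi^t)$ and $V_0=\operatorname{diag}(\mathbb Ef_j^2)$. Then, for all $j,k$,
$$|\mathbb E\xi_j^t|+|\mathbb E(D_t)_{jj}|+|(V-V_0)_{jk}|\lesssim\varepsilon. \tag{A.8}$$

For $s<t$ and a unit vector $y$,
$$e_j^TU_{t,s}y=(D_t)_{jj}\cdot(B_{t-1}Q^Te_j)^TU_{t-1,s}\,y.$$
The first factor is bounded and has mean $\lesssim\varepsilon$ in absolute value. The second is bounded by $\Lambda$ and has standard deviation $\lesssim\varepsilon$, by (A.3) and (A.7). So every row of $\mathbb EU_{t,s}$ has norm $\lesssim\varepsilon$.

The matrix $K=\sum_{s<t}(\mathbb EU_{t,s})(\mathbb EU_{t,s})^T$ therefore has diagonal entries $\lesssim\varepsilon^2$. Let $B$ be its spectral projection for $[0,\varepsilon]$. From $\mathrm{Id}-B\preceq K/\varepsilon$ and (A.4),
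$$|(\mathrm{Id}-B)e_j|\lesssim\sqrt\varepsilon,\qquad \Delta_t(Bx)\lesssim\|x\|_\infty+\sqrt\varepsilon\quad(|x|\le C). \tag{A.9}$$

We next bound the rows of $(V-V_0)B$. Split a unit vector as $x'+x''$, where $x'$ keeps the entries exceeding $\varepsilon^{1/4}$ in absolute value. Then $\|x'\|_1\le\varepsilon^{-1/4}$. Using (A.8), (A.9) and $\|V\|\le\Lambda$,
$$|e_j^T(V-V_0)Bx'|\lesssim(\varepsilon+\sqrt\varepsilon)\|x'\|_1\lesssim\varepsilon^{1/4}.$$
For the other part, put $Y=(Bx'')^T(\xi^t-\mathbb E\xi^t)$. By (A.2) and (A.9), we can apply (A.5) to $(Y,z_j^t,\omega_j)$ with error $\varepsilon^{1/4}$. Up to an error $\lesssim\varepsilon^{1/4}$, the quantity $e_j^TVBx''=\mathbb E[Y\xi_j^t]$ thus equals
$$\operatorname{Cov}(Y,z_j^t)\,\mathbb E(D_t)_{jj}+\operatorname{Cov}(Y,\omega_j)\cdot\mathbb E\,\partial_\omega f_j(z_j^t,\omega_j).$$
Both terms are $\lesssim\varepsilon^{1/4}$ in absolute value, by (A.8) and (A.2). So is $e_j^TV_0Bx''$. Every row of $(V-V_0)B$ therefore has norm $\lesssim\varepsilon^{1/4}$. By (A.9), the same holds for the symmetric matrix $Z=B(V-V_0)B$.

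Let $\Pi$ be the spectral projection of $Z$ for $(\eta,\infty)$. Then $\Pi\preceq B$ and $\Pi\preceq Z^2/\eta^2$. Set $B_t=B-\Pi$. Since $V_0\preceq(1-\eta)\mathrm{Id}$, we have
$$B_tVB_t\preceq\mathrm{Id},\qquad |(\mathrm{Id}-B_t)e_j|\lesssim\varepsilon^{1/4}.$$
The vector $x=B_tQ^Te_j$ satisfies $x=Bx$ and $\|x\|_\infty\lesssim\mu+\varepsilon^{1/4}$. Hence $\Delta_t(x)\lesssim\varepsilon^{1/4}$ by (A.9). This proves (A.7).

**Step 5: averaging.** Let $\nu_j$ be the average, over $0\le t<T$, of the conditional laws of $z_j^t$ given $\omega=(\omega_1,\dots,\omega_N)$. The expression in (iii) has mean $o(1)$ by (A.6), and is $\Lambda N^{-1/2}$-Lipschitz. This proves (iii).

Put
$$\zeta=\frac1T\sum_{t<T}\mathbb E\big[B_t(\xi^t-\mathbb E\xi^t)\mid\omega\big],\qquad d_j=\frac{\sigma_j}T\,\mathbb E[z_j^T\mid\omega].$$
The vectors $\gamma^t$ have conditional mean zero. Thus $Q\zeta=T^{-1}\sum_{t=1}^T\mathbb E[z^t\mid\omega]$ and $\mathbb E[z^0\mid\omega]=0$.

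By (A.7), (A.8) and (A.1), $\zeta$ differs from $T^{-1}\sum_{t<T}\mathbb E[\xi^t\mid\omega]$ by $o(1)$ in the maximum norm, w.h.p. Since $A=\mathsf sQ+\mathsf a$ and $F_j=\sigma_jz+a_jf_j$, it follows that w.h.p., uniformly in $j$,
$$(A\zeta)_j=\int F_j(z,\omega_j)\,d\nu_j(z)+d_j+o(1). \tag{A.10}$$

**Step 6: removing the large errors.** Apply (A.6) to $z_j^T$, using a non-negative convex test function with bounded second derivative. Choose it to vanish for $|z|\le\theta T/(2\sigma_j)$ and to exceed $1$ for $|z|\ge\theta T/\sigma_j$. Conditional Jensen gives
$$\mathbb P(|d_j|>\theta)\le Ce^{-cT^2}+\sqrt{\varepsilon_T}. \tag{A.11}$$
This is smaller than every fixed negative power of $L$.

Let $r_j=\operatorname{sign}(d_j)(|d_j|-2\theta)_+$ and $\zeta'=\mathsf a^{-1}(r-\mathbb Er)$. Then $|\mathbb Er_j|\le\|d_j\|\le C/T$. Take a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\theta,\theta]$ and equals $1$ outside $(-2\theta,2\theta)$. Almost everywhere,
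$$|\nabla(Q\zeta')_i|^2\le\Lambda\,\Xi_i,\qquad \Xi_i=\sum_jQ_{ij}^2\,\chi(d_j).$$
The function $\Xi_i$ is $\Lambda\mu$-Lipschitz, because $\sum_jQ_{ij}^4\le C\mu^2$. By (A.11) and (A.1), $\|\Xi_i\|_{(L)}$ is smaller than every fixed negative power of $L$. Another application of (A.1) shows that $\|Q\zeta'\|_\infty\to0$ in probability.

Hence $(A\zeta')_j=r_j+o(1)$ uniformly in $j$, w.h.p. Since $|d_j-r_j|\le2\theta$, (A.10) shows that $u=A(\zeta-\zeta')$ satisfies (i) with $3\theta$ in place of $\theta$. It satisfies (ii) by construction. As $\theta$ was arbitrary, the lemma follows. ∎

## Appendix B. Proof of Lemma 2.3

We first prepare a smooth function for each block, omitting the index $b$.

**Smoothing.** Let $u\in\mathcal U(I)$ fit. Since $\mathbb E[zu]>0$, it is not a function of $I$ alone, and so $\mathbb E\ell<0<\mathbb Er$. There are consequently two functions of $I$, with values in $\operatorname{relint}I$, whose means have opposite signs.

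Approximate $u$ in mean square by $F^0(z,I)$. For each value of $I$, choose $F^0$ smooth in $z$, constant outside a compact set, and with values in a compact interval $[\ell^0,r^0]\subset\operatorname{relint}I$. A small admixture of one of the two functions above restores mean zero and keeps these properties. We may assume that $F^0$ fits.

Write $\omega=(\omega',\omega'')$, and realize $I$ as a step function of $\omega'$. Define the random shift
$$t=b_0\,\Theta(\omega''),\qquad \Theta(x)=x\sqrt{1+x^2},$$
with $b_0>0$ so small that $F^0+t$ fits. We have $\Theta'(x)\ge\sqrt{1+x^2}$, and $\Theta''$ is bounded. Thus $t$ has a symmetric positive density $q$ with $|(\log q)'|\le C$.

Given a small $\theta>0$, mollify $F^0$ in $\omega'$ and subtract the mean, obtaining $F^1(z,\omega')$. For a sufficiently narrow mollifier, $|F^1-F^0|\le\theta$ for all $z$, except when $\omega'$ lies in a set of probability at most $\theta$.

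Let $J=[\ell',r']$ be the closed $\theta$-neighborhood of the range of $F^1(\cdot,\omega')$. Its endpoints are bounded uniformly for small $\theta$. Apply Lemma 2.2 to
$$F=F^1+t\,\chi(\omega''/L),$$
where $\chi$ is now an even smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. W.h.p. the cutoff equals $1$ at every coordinate. Therefore
$$\mathbb P\Big(\mathcal E\cap\prod_j(J_j+t_j)\ne\emptyset\Big)\to1. \tag{B.1}$$

**Comparing endpoints.** For every real $x$,
$$\mathbb P(\ell'+t>x)-\mathbb P(\ell+t>x)=\mathbb E\int_\ell^{\ell^0}q(x-y)\,dy+\mathbb E\int_{\ell^0}^{\ell'}q(x-y)\,dy.$$
For bounded $y$, the ratio $q(x-y)/q(x)$ is bounded above and below uniformly in $x$.

We always have $\ell^0\ge\ell$, with strict inequality when $I$ is not a point. So the first term is at least $cq(x)$, where $c$ does not depend on $\theta$. Also $\ell'\ge\ell^0-2\theta$ outside an event of probability $\theta$, so the second term is at least $-C\theta q(x)$. The right endpoints behave in the same way. We can therefore fix $\theta$ so that, for all $x$,
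$$\mathbb P(\ell+t>x)\le\mathbb P(\ell'+t>x),\qquad \mathbb P(r+t<x)\le\mathbb P(r'+t<x). \tag{B.2}$$

**Replacing the constraints.** In (B.1), replace $J_j+t_j$ by $\operatorname{relint}I_j+t_j$, one coordinate at a time. Condition on the other constraints, which are independent of the $j$th. By convexity, the values of $u_j$ over all $u\in\mathcal E$ satisfying them form an interval.

If that interval is empty, the replacement changes nothing. Otherwise let its endpoints be $x_-\le x_+$. Since $t$ has a density, the new constraint misses it with probability
$$\mathbb P(\ell+t>x_+)+\mathbb P(r+t<x_-).$$
The same formula holds for the old constraint with $\ell',r'$. By (B.2), the replacement does not decrease the probability of a non-empty intersection.

So w.h.p. $\mathcal E$ meets $\prod_j(\operatorname{relint}I_j+t_j)$. By symmetry, it also w.h.p. meets $\prod_j(\operatorname{relint}I_j-t_j)$. The midpoint of two such vectors lies in $\prod_j\operatorname{relint}I_j$.

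Finally, condition on the intervals. If $\mathcal E$ does not project onto $\mathbb R^S$, the shifted system is solvable with probability zero, because $(t_j)_{j\in S}$ has a density. Hence the projection is onto w.h.p. ∎

## Appendix C. Proof of Lemma 2.4

Since $\mathbb Eh_{I_b}(v_b)<\infty$, we have $v_b\ge0$ when $I_b=(-\infty,1]$. Approximate $v_b$ in mean square by a function that is smooth in $z$, constant for large $|z|$, and at least $3c>0$ on that event. Restore the mean $m_b$ by adding a small constant on the event that $I_b$ is a point.

Realize $I_b$ as a step function of $\omega'$. Extend the approximating function slightly beyond the step on which $I_b=(-\infty,1]$. Then mollify in $\omega'$ and subtract the mean. This gives a centered function $F_b$, as close as we wish to $v_b-m_b$ in mean square, that satisfies the hypotheses of Lemma 2.2. On the original step, $F_b+m_b\ge2c$.

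Apply Lemma 2.2 with tolerance $\min(c,\theta/3)$, and call the resulting vector $v$. Parts (i) and (ii) give the asserted lower bound and the Lipschitz property.

Where it is finite, $h_I(x)$ equals $x$, $-x$ or $|x|$. So $h_{I_b}(F_b+m_b)$ is bounded, and is Lipschitz on each of finitely many strips. If the approximation above is close enough, it has a bounded smooth majorant $H_b$, with bounded derivatives, such that
$$\mathbb EH_b\le\mathbb Eh_{I_b}(v_b)+\theta/3.$$
By (i) and Jensen's inequality, w.h.p. every $j$ satisfies
$$h_{I_j}(v_j+m_b)\le\int H_b(z,\omega_j)\,d\nu_j(z)+\theta/3.$$
Summing over $j$ and using (iii) completes the proof. ∎
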